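\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Alg}{\texttt{pFedMe}}

\title{A Short Convergence Proof for\\ Personalized Federated Learning with Moreau Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \Alg{} algorithm of Dinh, Tran and Nguyen minimizes an average of Moreau envelopes using local steps, client sampling and inexact proximal points. We give a short proof of its main convergence theorem, which concerns strongly convex losses. The proof compares each local direction with the client's gradient at the optimum. The mean square of their difference controls both the client drift and the server step, and it cancels against a term supplied by convexity. No drift recursion and no bound on gradient diversity is needed. The step size restriction and the drift term both improve, by up to a condition number, on what the original argument gives. The same notation yields the nonconvex theorem. The published statements need a few corrections, which we identify and justify by examples.
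\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model on data that remain with its clients \cite{fedavg}. One model may suit none of them when their data differ. The \Alg{} algorithm \cite{pfedme} therefore gives each client its own model, the proximal point of its loss at the shared one. The main theorem of \cite{pfedme} bounds the error for strongly convex losses by four terms, caused by initialization, client sampling, client drift and inexact proximal points.

The proof in \cite{pfedme} follows the usual pattern for FedAvg. Each local direction is compared with the client's gradient at the current server model. The difference is bounded by a recursion over the local steps. Since the reference gradients move, a further lemma bounds their diversity. Each resulting error is then converted into a multiple of the optimality gap. \emph{Can these estimates be avoided?}

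They can, if the reference is the client's gradient at the optimum. Let $Q$ be the mean squared distance of the local directions from these fixed vectors. By Cauchy--Schwarz, the squared drift and the squared server step are at most small multiples of $Q$ plus constants. Smooth convexity contributes a larger multiple of $Q$ with the opposite sign. Thus $Q$ drops out without being estimated.

\textbf{Contributions.} First, we prove both parts of \cite[Theorem~1]{pfedme} in this way, using only textbook facts about smooth convex functions and Moreau envelopes. The whole argument is in Appendices~\ref{A:round} and~\ref{A:convex}.

Second, we obtain explicit constants, a step size restriction free of the condition number, and a drift term that is attained up to logarithms on an example. Changing the reference vectors gives the nonconvex theorem as well.

Finally, we account for the differences from the printed statements. Their drift terms omit a smoothness factor, the nonconvex one has an incorrect power of the server parameter, and the formula for the inner accuracy needs the convexity modulus of the sampled problem. Section~\ref{S:examples} shows that these corrections are necessary. The convergence proofs do not depend on that section.

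\section{Related Work}

\textbf{Analyses of FedAvg and of Moreau envelopes.} The template for \cite{pfedme} is the FedAvg analysis of Karimireddy et al.\ \cite{scaffold}, which combines a gradient dissimilarity bound, a one-round lemma and a drift lemma. Recent analyses keep this division \cite{abc}. Heterogeneity is measured at the optimum in \cite{khaled,koloskova,woodworth}, and the order of our drift term is known for Local SGD \cite{koloskova,woodworth}. Server steps free of the condition number appear in \cite{scaffold,nastya}. These results do not cover the biased directions produced by an inexact proximal solver. For Moreau envelopes, Mishchenko, Hanzely and Richt\'arik \cite{mhr} save a condition number by treating the bias as a shift of the evaluation point. They assume smooth losses and relative errors, and have one outer step per round. An asynchronous nonconvex variant is studied in \cite{persa}. We know of no other proof of the full theorem of \cite{pfedme}.

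\textbf{Sources of the argument.} The closest ideas come from shuffling methods. Mishchenko, Khaled and Richt\'arik \cite{rr} absorb the deviation within an epoch into Bregman divergences at the optimum; see also Nguyen et al.\ \cite[Lemma~7]{shuffle}. We borrow this idea. The three-point inequality \eqref{E:three} that implements it is also known: Dai and Yan \cite[Lemma~3]{daiyan} use exactly this form for FedDyn and SCAFFOLD. The variance of sampling without replacement is classical, and the weighted averaging and step size choices follow \cite{stich,scaffold}. What we add is that a single quantity, defined through the inexact directions themselves, covers the drift and the sampled, extrapolated server step together.

\section{Personalized Federated Learning with Moreau Envelopes}

\subsection{\Alg: Problem Formulation}

Client $i\in\{1,\dots,N\}$ has a differentiable loss $f_i(\theta)=\E_\xi\tilde f_i(\theta;\xi)$ on $\R^d$, and $f=\frac1N\sum_i f_i$. For a parameter $\lambda>0$, the objective is
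\[
F(w)=\frac1N\sum_{i=1}^N F_i(w),\qquad
F_i(w)=\min_\theta\Big\{f_i(\theta)+\frac\lambda2\norm{\theta-w}^2\Big\}.
\]
The inner minimizer $\hat\theta_i(w)$ is the personalized model. The assumptions are those of \cite{pfedme}.

\begin{assumption}[Convexity or smoothness]\label{As:f}
Either (a) every $f_i$ is $\mu$-strongly convex, or (b) every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded variance]\label{As:var}
At each fixed $\theta$, the vector $\nabla\tilde f_i(\theta;\xi)$ has mean $\nabla f_i(\theta)$ and variance at most $\gamma_f^2$.
\end{assumption}
\begin{assumption}[Bounded diversity, nonconvex case only]\label{As:div}
$\norm{\nabla f_i(w)-\nabla f(w)}\le\sigma_f$ for all $i$ and $w$.
\end{assumption}

We use the following standard properties; see \cite[Chapter~6]{beck} and \cite{planiden} for the convex case and \cite[Lemma~1]{mhr} for the smooth case.

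\begin{proposition}\label{P:moreau}
Under Assumption~\ref{As:f}(a), or under Assumption~\ref{As:f}(b) with $\lambda>2L$, the point $\hat\theta_i(w)$ is unique, and
\begin{equation}\label{E:grad}
\nabla F_i(w)=\lambda(w-\hat\theta_i(w))=\nabla f_i(\hat\theta_i(w))
\end{equation}
is $\lambda$-Lipschitz in $w$. In case (a), $\hat\theta_i$ is $1$-Lipschitz and $F_i$ is $\mu_F$-strongly convex, where $\mu_F=\lambda\mu/(\lambda+\mu)\le\lambda$.
\end{proposition}

\subsection{\Alg: Algorithm}

The parameters are a step size $\eta$, a server parameter $\beta\ge1$, a number $R$ of local steps and a sample size $S$. In round $t=0,\dots,T-1$, each client starts from $w_{i,0}^t=w_t$ and computes
\[
g_{i,r}^t=\lambda\big(w_{i,r}^t-\tilde\theta_i(w_{i,r}^t)\big),\qquad
w_{i,r+1}^t=w_{i,r}^t-\eta g_{i,r}^t\qquad(0\le r<R).
\]
The server independently draws a uniform set $\mathcal S^t$ of $S$ clients and sets $w_{t+1}=(1-\beta)w_t+\frac\beta S\sum_{i\in\mathcal S^t}w_{i,R}^t$. Equivalently,
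\[
w_{t+1}=w_t-hg_t,\qquad h=\eta\beta R,\qquad g_t=\frac1{SR}\sum_{i\in\mathcal S^t}\sum_{r<R}g_{i,r}^t.
\]
The algorithm requires $\tilde\theta_i$ to be a $\delta$-approximate proximal point. As in the proofs of \cite{pfedme}, this means that each call, at a possibly random point $y$, satisfies
\begin{equation}\label{E:delta}
\E\norm{\tilde\theta_i(y)-\hat\theta_i(y)}^2\le\delta^2.
\end{equation}
The error may be biased. Our theorems hold for any solver with this property.

The solver of \cite{pfedme} draws a fresh i.i.d.\ mini-batch $\mathcal D$ and forms the inner objective
\[
\psi(\theta)=\frac1{|\mathcal D|}\sum_{\xi\in\mathcal D}\tilde f_i(\theta;\xi)+\frac\lambda2\norm{\theta-y}^2,
\]
which is supposed there to be strongly convex. It returns a point with $\norm{\nabla\psi}^2\le\nu$. Assumption~\ref{As:var} serves only to evaluate $\delta$ for this solver.

\begin{lemma}\label{L:delta}
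If Assumption~\ref{As:var} holds and $\psi$ is $m$-strongly convex, then \eqref{E:delta} holds with $\delta^2=\frac2{m^2}\big(\gamma_f^2/|\mathcal D|+\nu\big)$.
\end{lemma}

When the sample losses satisfy Assumption~\ref{As:f}, we may take $m=\lambda+\mu$ or $m=\lambda-L$. These are the values in \cite[Lemma~1]{pfedme}. Section~\ref{S:inner} shows that $m$ cannot in general be read off from the expected loss.

\section{\Alg: Convergence Analysis}

We begin with the one intermediate result, which uses only the update rule. Fix a round $t$. Draw a client $i$ and a local step $r\in\{0,\dots,R-1\}$ uniformly, independently of each other and of the run, and let $\E$ include this draw. Write
\[
y=w_{i,r}^t,\qquad u=g_{i,r}^t,\qquad v=\nabla F_i(y).
\]
By \eqref{E:grad} and \eqref{E:delta}, $\E\norm{u-v}^2\le\lambda^2\delta^2$. Since $\nabla F_i$ is Lipschitz, all iterates and directions have finite second moments. Put $\rho=\frac{N/S-1}{N-1}\in[0,1]$, with $\rho=0$ if $N=1$.

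\begin{lemma}[One round]\label{L:round}
Let $z,a_1,\dots,a_N$ be square-integrable vectors determined by $w_t$. Put $\bar a=\frac1N\sum_ja_j$, $Q=\E\norm{u-a_i}^2$ and $M=\E\norm{a_i}^2$. Then $\E\ip{g_t,z}=\E\ip{u,z}$, and
\[
\E\norm{y-w_t}^2\le\frac{h^2}{\beta^2}(Q+M),\qquad
\E\norm{g_t}^2\le2\big(Q+\rho M+\E\norm{\bar a}^2\big).
\]
\end{lemma}

In the strongly convex case, let $w^*$ minimize $F$, and set
\[
\Delta_0=\norm{w_0-w^*}^2,\quad
\sigma_*^2=\frac1N\sum_j\norm{\nabla F_j(w^*)}^2,\quad
U=\frac{\rho\sigma_*^2}{\mu_FT},\quad
V=\frac{\lambda\sigma_*^2}{(\beta\mu_FT)^2}.
\]
Let $\bar w_T$ be the average of $w_0,\dots,w_{T-1}$ with weights proportional to $(1-h\mu_F/2)^{-(t+1)}$.

\begin{theorem}[Strongly convex losses]\label{T:convex}
Let Assumption~\ref{As:f}(a) and \eqref{E:delta} hold. Fix any $0<\hat\eta_1\le\frac1{5\lambda}$ and $T\ge\frac2{\hat\eta_1\mu_F}$. There is an $\eta\le\frac{\hat\eta_1}{\beta R}$ such that
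\begin{align*}
\text{(a)}\quad&\E F(\bar w_T)-F(w^*)\le\mathcal E_1:=2\mu_F\Delta_0e^{-\hat\eta_1\mu_FT/2}
+10\Big(\ell U+\ell^2V+\frac{\lambda^2\delta^2}{\mu_F}\Big),\\
\text{(b)}\quad&\frac1N\sum_j\E\norm{\tilde\theta_j(w_T)-w^*}^2\le3\Big(\frac{\mathcal E_1}{\mu_F}+\frac{\sigma_*^2}{\lambda^2}+\delta^2\Big).
\end{align*}
Here $\ell=\ln\big(e+\frac{\mu_F\Delta_0}{U+V}\big)$. If $\sigma_*=0$, the terms containing $\ell$ are omitted.
\end{theorem}

\begin{remark}[Relation to {\cite[Theorem~1]{pfedme}}]
That theorem takes $\hat\eta_1=1/(6\lambda(3+128\kappa_F/\beta))$ with $\kappa_F=\lambda/\mu_F$, which is admissible here. Its $\sigma_{F,1}$ is our $\sigma_*$. Our weights are those of its proof; its statement misprints $h$ as $\eta$ in them. Since $\rho\le2(N/S-1)/N$, we recover its initialization, sampling and accuracy terms, and its part (b). Its drift term is printed as
\begin{equation}\label{E:printed}
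\tilde{\mathcal O}\Big(\frac{(R\sigma_*^2+\lambda^2\delta^2)\,\kappa_F}{R(T\beta\mu_F)^2}\Big).
\end{equation}
Our $V$ equals $\mu_F$ times the $\sigma_*$ part of this fraction. So Theorem~\ref{T:convex} implies the bound as printed if $\mu_F\le1$, or if the hidden constant may depend on $\lambda$ or on $\mu$. With an absolute constant and unrestricted $\mu_F$, the printed bound is false (Section~\ref{S:drift}). The derivation in \cite{pfedme} replaces $\lambda^2/\mu_F$ by $\kappa_F$ at one step, and actually leads to $\lambda$ times \eqref{E:printed}. Our term is smaller than that by a factor of at least $\kappa_F$.
\end{remark}

\begin{theorem}[Smooth nonconvex losses]\label{T:nonconvex}
Let Assumptions~\ref{As:f}(b) and~\ref{As:div} and \eqref{E:delta} hold, with $\lambda>2L$ and $\Delta_F=F(w_0)-\inf F<\infty$. Fix any $0<\hat\eta_2\le\frac1{16\lambda}$, and draw $t^*$ uniformly from $\{0,\dots,T-1\}$. There is an $\eta\le\frac{\hat\eta_2}{\beta R}$ such that
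\begin{align*}
\text{(a)}\quad&\E\norm{\nabla F(w_{t^*})}^2\le\mathcal E_2:=\frac{4\Delta_F}{\hat\eta_2T}
+20\Big(\frac{\lambda\rho\sigma_f^2\Delta_F}{T}\Big)^{1/2}
+68\Big(\frac{\lambda\sigma_f\Delta_F}{\beta T}\Big)^{2/3}+16\lambda^2\delta^2,\\
\text{(b)}\quad&\frac1N\sum_j\E\norm{\tilde\theta_j(w_{t^*})-w_{t^*}}^2\le\frac{4\mathcal E_2+8\sigma_f^2}{\lambda^2}+2\delta^2.
\end{align*}
\end{theorem}

Substituting $\rho=0$ and $\beta=NR$ in the two theorems gives the speedups announced in \cite{pfedme}.

\begin{corollary}
Let $S=N$ and $\beta=NR$, and regard the problem parameters as constants. Apart from its exponential term and its $\delta$ term, $\mathcal E_1$ is $\tilde{\mathcal O}((TRN)^{-2})$. Apart from its $\delta$ term, $\mathcal E_2$ is $\mathcal O((TRN)^{-2/3})$ when $T\ge(NR)^2$.
\end{corollary}

\begin{remark}[Relation to {\cite[Theorem~2]{pfedme}}]
That theorem assumes $\lambda^2\ge8L^2+1$ and takes $\hat\eta_2=1/(75\lambda^3)$, which is admissible here. Its diversity parameter $\sigma_{F,2}$ is at least $\sigma_f$. It is stated for all small $\eta$ but, as $\eta\to0$ shows, must be read with the tuned $\eta$ of its proof. Its drift term has $\beta^{-4/3}$ where ours has $(\lambda/\beta)^{2/3}$. The latter is what its own step size choice gives when the smoothness constant is retained, and Section~\ref{S:drift} rules out the former. Our remaining terms are within constants of the printed ones or smaller.
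\end{remark}

\section{Examples and Discussion}\label{S:examples}

\subsection{Comparison of the proofs}

The table shows what becomes of each step in the original proof of the strongly convex theorem. Lemma numbers in the middle column are those of \cite{pfedme}.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Step & Proof in \cite{pfedme} & This proof\\
\midrule
Reference gradients & $\nabla F_i(w_t)$, moving & $\nabla F_i(w^*)$, fixed\\
Diversity of the reference & Lemma 2(a) & equal to $\sigma_*^2$ by definition\\
Client drift & Lemma 5, a recursion over $r$ & one Cauchy--Schwarz inequality\\
Sampling error & Lemma 4, then Lemma 2(a) & variance of a fixed population\\
Errors converted to $F(w_t)-F(w^*)$ & step, sampling and drift & none\\
\bottomrule
\end{tabular}
\end{center}

\subsection{The drift terms}\label{S:drift}

These examples adapt the lower bound constructions of \cite{scaffold,woodworth}.

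\textbf{Strongly convex case.} Take $d=1$, $N=S=R=2$, $\delta=0$ and $w_0=1$. For $c\ge1$, let
\[
\lambda=12c,\qquad f_1(\theta)=\tfrac{6c}{11}(\theta-1)^2,\qquad f_2(\theta)=2c\big(\theta+\tfrac13\big)^2.
\]
Then $F_1'(w)=c(w-1)$ and $F_2'(w)=c(3w+1)$. Hence $w^*=0$, $F(w)-F(0)=cw^2$ and $\mu_F=\sigma_*=c$. Put $s=c\eta$. Every admissible step has $\beta s\le1/120$, and one round is
\[
w_{t+1}=(1-4\beta s+5\beta s^2)w_t+\beta s^2.
\]
By induction,
\begin{equation}\label{E:lower}
\max\{s/4,\;1-4\beta st\}\le w_t\le1.
\end{equation}
Comparing $s$ with $1/(8\beta T)$ gives $w_t\ge1/(32\beta T)$ for all $t\le T$. Thus every weighted average of the iterates has error at least $c/(32\beta T)^2$, a constant multiple of $V$. For $\beta=1$ and $c=T$ this is $\Omega(1/T)$, whereas the printed bound with \eqref{E:printed} would be $\tilde{\mathcal O}(1/T^2)$.

\textbf{Smooth case.} Continue $f_1$ and $f_2$ along their tangents outside $[-1,1]$. The run is unchanged, because its iterates and proximal points lie in $[-\frac13,1]$. Let $T\ge2$ and $\varepsilon=(4\beta T)^{-1/3}\le\frac12$. Add a second coordinate $x$, started at $1/\varepsilon$, and add $c\phi(x)$ to both losses, where $\phi(0)=0$ and $\phi'(x)$ is $x$ clipped to $[-\varepsilon,\varepsilon]$. Then $L=4c$, $\lambda^2\ge8L^2+1$, and $\sigma_f$ and $\Delta_F$ are $\mathcal O(c)$.

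If $s\ge\varepsilon$, then \eqref{E:lower} makes the first coordinate of $\nabla F(w_t)$ at least $c\varepsilon/2$. Suppose $s<\varepsilon$. The envelope of $c\phi$ has slope $c\varepsilon$ on $x\ge1$, and in $T$ rounds $x$ falls by at most $2\beta s\varepsilon T\le1/(2\varepsilon)$. So $x$ stays in that region. In both cases,
\[
\norm{\nabla F(w_t)}^2\ge\tfrac14c^2(4\beta T)^{-2/3}\qquad(t\le T).
\]
The printed bound would be $\mathcal O(c^4/T+c^{4/3}\beta^{-4/3}T^{-2/3})$. Letting $T\to\infty$ with $c$ or $\beta$ large shows that both corrections are needed.

\subsection{The inner accuracy}\label{S:inner}

The proof of \cite[Lemma~1]{pfedme} applies Assumption~\ref{As:var} at $\tilde\theta_i$, which depends on the mini-batch. Its conclusion can fail even when $\psi$ is strongly convex.

Fix a smooth, compactly supported $b:\R\to\R$ with $b''\le1$ and $b(x)=x^2/2$ on $[-1,1]$. For small $\varepsilon>0$, let $K=\varepsilon^{-2}$ and $d\ge\varepsilon^{-6}$. Let $\chi:\R^d\to[0,1]$ be a smooth radial cutoff, equal to $1$ for $\norm\theta\le K/2$ and to $0$ for $\norm\theta\ge K$, whose gradient and Hessian have norm $\mathcal O(1/K)$. With $\xi$ uniform on $\{1,\dots,d\}$, take
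\[
\tilde f(\theta;\xi)=\tfrac14\norm\theta^2-(1-\varepsilon)\,b(\theta_\xi)\chi(\theta),\qquad
\lambda=\tfrac12,\quad y=0,\quad|\mathcal D|=1.
\]
Then $\nabla^2\tilde f\succeq(\frac12-\mathcal O(\varepsilon^2))I-(1-\varepsilon)e_\xi e_\xi^\top$. So the expected loss is $\frac14$-strongly convex, and $\psi$ is $\frac\varepsilon2$-strongly convex. The gradient of $b(\theta_\xi)\chi(\theta)$ is $\mathcal O(|\theta_\xi|)$ and vanishes for $\norm\theta\ge K$. Hence $\hat\theta(0)=0$ and $\gamma_f^2=\mathcal O(K^2/d)=\mathcal O(\varepsilon^2)$. The point $e_\xi$ passes the stopping test with $\nu=\varepsilon^2$ and has error $1$, while the formula with $m=\lambda+\mu$ gives $\delta^2=\mathcal O(\varepsilon^2)$.

\section{Conclusion}

For strongly convex losses, the convergence of \Alg{} follows from one expansion of the squared distance to the optimum. When the local directions are measured against the gradients at the optimum, their deviation appears with a favorable net sign and can be discarded. This removes the drift recursion and the diversity lemma, together with the extra condition number of the original analysis.

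\appendix
\section{Proof of the Results}

\subsection{Review of a standard result}

\begin{proposition}[{\cite[Lemma~1.2.3 and Theorem~2.1.5]{nesterov}}]\label{P:smooth}
If $\nabla\varphi$ is $\lambda$-Lipschitz on $\R^d$, then $\varphi(x)-\varphi(y)-\ip{\nabla\varphi(y),x-y}$ is at most $\frac\lambda2\norm{x-y}^2$. If $\varphi$ is also convex, it is at least $\frac1{2\lambda}\norm{\nabla\varphi(x)-\nabla\varphi(y)}^2$.
\end{proposition}

We also use $\norm{p+p'}^2\le2\norm p^2+2\norm{p'}^2$ without comment.

\subsection{Proof of Lemma~\ref{L:delta}}

Condition on $y$, and write $\hat\theta=\hat\theta_i(y)$ and $\tilde\theta=\tilde\theta_i(y)$. Strong convexity gives
\[
m^2\norm{\tilde\theta-\hat\theta}^2\le\norm{\nabla\psi(\tilde\theta)-\nabla\psi(\hat\theta)}^2\le2\nu+2\norm{\nabla\psi(\hat\theta)}^2.
\]
By \eqref{E:grad}, $\nabla\psi(\hat\theta)$ is the mini-batch average of $\nabla\tilde f_i(\hat\theta;\xi)-\nabla f_i(\hat\theta)$. Since $\hat\theta$ does not depend on the mini-batch, its mean square is at most $\gamma_f^2/|\mathcal D|$. \qed

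\subsection{Proof of Lemma~\ref{L:round}}\label{A:round}

The identity holds because each client is sampled with probability $S/N$, independently of $w_t$ and of the local directions.

Next, $y-w_t=-\eta\sum_{s<r}g_{i,s}^t$. By Cauchy--Schwarz and $\E r\le R/2$,
\[
\E\norm{y-w_t}^2\le\eta^2\,\E\Big[r\sum_{s<R}\norm{g_{i,s}^t}^2\Big]
\le\frac{\eta^2R^2}2\,\E\norm u^2\le\frac{h^2}{\beta^2}(Q+M).
\]

Finally, let $a_{\mathcal S}=\frac1S\sum_{j\in\mathcal S^t}a_j$. Jensen's inequality gives $\E\norm{g_t-a_{\mathcal S}}^2\le Q$, so $\E\norm{g_t}^2\le2Q+2\E\norm{a_{\mathcal S}}^2$. If $N=1$, we are done. Otherwise, the vectors $a_j-\bar a$ sum to zero, so their mean inner product over distinct pairs is $-\frac1{N-1}$ times their mean square. Therefore
\[
\E\norm{a_{\mathcal S}}^2=\E\norm{\bar a}^2+\frac1S\Big(1-\frac{S-1}{N-1}\Big)\E\norm{a_i-\bar a}^2
\le\E\norm{\bar a}^2+\rho M,
\]
as required. \qed

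\subsection{Proof of Theorem~\ref{T:convex}}\label{A:convex}

\subsubsection{One global update}

Let $h\le\frac1{5\lambda}$, $\Delta_t=\E\norm{w_t-w^*}^2$ and $D_t=\E F(w_t)-F(w^*)$. Use Lemma~\ref{L:round} with $a_j=\nabla F_j(w^*)$, so that $\bar a=0$ and $M=\sigma_*^2$. Expanding the square gives
\begin{equation}\label{E:expand}
\frac{\Delta_{t+1}-\Delta_t}h\le-2\E\ip{u,w_t-w^*}+2h(Q+\rho\sigma_*^2).
\end{equation}
Apply Proposition~\ref{P:smooth} to $F_i$, and subtract the lower bound at $x=w^*$ from the upper bound at $x=w_t$:
\begin{equation}\label{E:three}
-2\ip{v,w_t-w^*}\le-2\big(F_i(w_t)-F_i(w^*)\big)-\frac1\lambda\norm{v-a_i}^2+\lambda\norm{y-w_t}^2.
\end{equation}
Since $\E\norm{u-v}^2\le\lambda^2\delta^2$, we can pass from $v$ to $u$ by
\[
\E\norm{v-a_i}^2\ge\frac Q2-\lambda^2\delta^2,\qquad
2\E\ip{v-u,w_t-w^*}\le\frac{\mu_F}4\Delta_t+\frac{4\lambda^2\delta^2}{\mu_F}.
\]
Insert these and \eqref{E:three} into \eqref{E:expand}, bound $\E\norm{y-w_t}^2$ by Lemma~\ref{L:round}, and use $\mu_F\le\lambda$:
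\[
\frac{\Delta_{t+1}-\Delta_t}h\le-2D_t+\frac{\mu_F}4\Delta_t
-\Big(\frac1{2\lambda}-2h-\frac{\lambda h^2}{\beta^2}\Big)Q
+\underbrace{\Big(2\rho h+\frac{\lambda h^2}{\beta^2}\Big)\sigma_*^2+\frac{5\lambda^2\delta^2}{\mu_F}}_{=:B}.
\]
The bracket multiplying $Q$ is at least $\frac1\lambda(\frac12-\frac25-\frac1{25})>0$, so that term can be dropped. Strong convexity gives $\frac32D_t\ge\frac34\mu_F\Delta_t$. With $q=1-h\mu_F/2$, we conclude that
\begin{equation}\label{E:rec}
\Delta_{t+1}+\frac h2D_t\le q\Delta_t+hB.
\end{equation}

\subsubsection{Completing the proof}

Choose $h=\min\{\hat\eta_1,\,2\ell/(\mu_FT)\}$, or $h=\hat\eta_1$ if $\sigma_*=0$. Then $h\mu_FT\ge2$, so $q^T\le e^{-h\mu_FT/2}\le\frac12$ and
\[
W:=\frac h2\sum_{t<T}q^{T-1-t}=\frac{1-q^T}{\mu_F}\in\Big[\frac1{2\mu_F},\frac1{\mu_F}\Big].
\]
Multiply \eqref{E:rec} by $q^{T-1-t}/W$ and sum over $t<T$. By convexity of $F$,
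\[
\mu_F\Delta_T+\E F(\bar w_T)-F(w^*)\le2\mu_F\Delta_0e^{-h\mu_FT/2}+2B.
\]
By the choice of $h$ and $\ell$, the first term on the right is at most $2\mu_F\Delta_0e^{-\hat\eta_1\mu_FT/2}+2(U+V)$. The second is at most $8\ell U+8\ell^2V+10\lambda^2\delta^2/\mu_F$. Since $\ell\ge1$, their sum is at most $\mathcal E_1$. This proves (a), and also $\Delta_T\le\mathcal E_1/\mu_F$.

For (b), use \eqref{E:grad} to write
\[
\tilde\theta_i(w_T)-w^*=\big(\tilde\theta_i(w_T)-\hat\theta_i(w_T)\big)+\big(\hat\theta_i(w_T)-\hat\theta_i(w^*)\big)-\frac{a_i}\lambda.
\]
The three terms have mean squares at most $\delta^2$, $\Delta_T$ and $\sigma_*^2/\lambda^2$, the second because $\hat\theta_i$ is $1$-Lipschitz. \qed

\subsection{Proof of Theorem~\ref{T:nonconvex}}

Let $h\le\frac1{16\lambda}$ and $G=\E\norm{\nabla F(w_t)}^2$. Use Lemma~\ref{L:round} with $a_j=\nabla F_j(w_t)$, so that $\E\norm{\bar a}^2=G$. By \eqref{E:grad}, $\norm{a_i-\nabla f_i(w_t)}\le\frac L\lambda\norm{a_i}\le\frac12\norm{a_i}$. As the mean minimizes the mean squared distance,
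\[
M-G=\E\norm{a_i-\bar a}^2\le\E\norm{a_i-\nabla f(w_t)}^2\le\frac M2+2\sigma_f^2.
\]
Also $\norm{v-a_i}\le\lambda\norm{y-w_t}$, so Lemma~\ref{L:round} gives $Q\le2\lambda^2\delta^2+2(\lambda h/\beta)^2(Q+M)$. Rearranging these two inequalities,
\begin{equation}\label{E:MQ}
M\le2G+4\sigma_f^2,\qquad Q\le4\lambda^2\delta^2+4(\lambda h/\beta)^2M.
\end{equation}
Next, $\E\ip{g_t,\bar a}=G+\E\ip{u-a_i,\bar a}\ge(G-Q)/2$. Put $k=\lambda h\rho+4(\lambda h/\beta)^2\le\frac5{64}$. Proposition~\ref{P:smooth}, Lemma~\ref{L:round} and \eqref{E:MQ} give
\begin{align*}
\frac{\E[F(w_{t+1})-F(w_t)]}h&\le-\frac{G-Q}2+\lambda h(Q+\rho M+G)\\
&\le-\frac7{16}G+kM+4\lambda^2\delta^2
\le-\frac G4+4k\sigma_f^2+4\lambda^2\delta^2.
\end{align*}
Summing over $t<T$ yields, for every such $h$,
\[
\E\norm{\nabla F(w_{t^*})}^2\le\frac{4\Delta_F}{hT}+16\lambda\rho h\sigma_f^2+\frac{64\lambda^2h^2\sigma_f^2}{\beta^2}+16\lambda^2\delta^2.
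\]
Part (a) follows by taking
\[
h=\min\Big\{\hat\eta_2,\ \Big(\frac{\Delta_F}{\lambda\rho\sigma_f^2T}\Big)^{1/2},\ \Big(\frac{\beta^2\Delta_F}{\lambda^2\sigma_f^2T}\Big)^{1/3}\Big\}
\]
and bounding $1/h$ by the sum of the three reciprocals. Entries with a zero denominator are omitted. If $\Delta_F=0$, then $w_0$ is optimal and $\eta=0$ suffices.

For (b), \eqref{E:grad} and \eqref{E:delta} give $\E\norm{\tilde\theta_i(w_t)-w_t}^2\le2\delta^2+2M/\lambda^2$. Apply \eqref{E:MQ} and average over $t$. \qed

\end{document}
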